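# Global Convergence of the EM Algorithm for Mixtures of Two Multivariate Linear Regressions with Unknown Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** EM is known to converge globally for a symmetric mixture of two linear regressions with a scalar response and a known noise level. We study vector responses, and the EM algorithm that estimates every parameter: the mixing weight, two coefficient matrices and two noise covariance matrices. We assume Gaussian covariates, equal true weights and a common true noise covariance. We prove that EM started from randomly perturbed labels converges to the truth, for arbitrary coefficient matrices and at every SNR. For a fixed number of responses and $d$ covariates, $\tilde O(d)$ samples suffice, without sample splitting. The population result extends to full-covariance EM for two centered Gaussians that are mirror images of each other, such as two noisy subspaces of equal dimension. We also show that the scalar theorem of convergence from almost every start is false for two responses: with known noise, the likelihood can have spurious local maxima.

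## 1 Introduction

The EM algorithm (Dempster et al., 1977) is the usual way to fit a mixed linear regression (MLR). A typical implementation assigns the observations to components at random. It then re-estimates weights, coefficients and noise variances until they settle (Leisch, 2004). Global convergence theory covers a much smaller algorithm. Kwon et al. (2019) proved convergence from a random start when the response is scalar, the regressors are $\pm\beta^*$, and only $\beta^*$ is estimated.

Their proof rests on a planar picture. The next iterate is a nonnegative combination of the current iterate and $\beta^*$, so the angle to $\beta^*$ decreases. With several responses this picture is lost. The update leaves the span of the current and true coefficient matrices. Even when the singular vectors are correct, the singular values follow a coupled nonlinear recursion, and estimating the noise covariance feeds their errors back into it.

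We show that the change is real: two responses already produce traps that have no scalar counterpart. We then show that EM with a random start of the usual kind finds the truth, even when all parameters are estimated.

### 1.1 Basic Setup and the EM Algorithm

We observe independent pairs $(x_i,y_i)\in\mathbb R^d\times\mathbb R^p$ with

$$y_i=B^*_{z_i}x_i+e_i,\qquad i=1,\dots,n. \tag{1}$$

Here $x_i\sim N(0,\Gamma)$, $e_i\sim N(0,\Sigma^*)$ and the uniform label $z_i\in\{+,-\}$ are independent. The matrices $\Gamma\succ0$, $\Sigma^*\succ0$ and $B^*_+\ne B^*_-$ are arbitrary and unknown.

The algorithm fits weights $\pi_\pm$, coefficients $B_\pm$ and covariances $\Sigma_\pm$. With $\phi(\cdot\,;\Sigma)$ the $N(0,\Sigma)$ density, the E-step computes responsibilities

$$w_\pm(x,y)\propto\pi_\pm\,\phi(y-B_\pm x;\Sigma_\pm),\qquad w_++w_-=1 .$$

The M-step sets

$$\pi_\pm'=\mathbb E w_\pm,\qquad B_\pm'=\mathbb E[w_\pm yx^\top]\,\mathbb E[w_\pm xx^\top]^{-1},\qquad \Sigma_\pm'=\frac{\mathbb E[w_\pm(y-B_\pm'x)(y-B_\pm'x)^\top]}{\mathbb Ew_\pm}. \tag{2}$$

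We write $F$ for this population map. The sample map $\hat F$ uses the empirical average $\hat{\mathbb E}$ in place of $\mathbb E$.

Applying the M-step to $w_\pm\equiv\frac12$ gives the *pooled fit*, in which both components equal the least squares fit. It is a fixed point of EM. A random assignment of labels produces a small random perturbation of it.

We also consider the direct extension of the update of Kwon et al. (2019). For $B^*_\pm=\pm B^*$, $\Gamma=I$ and $\Sigma^*=I$, it is

$$\text{(known-noise EM)}\qquad B'=\mathbb E\big[\tanh(y^\top Bx)\,yx^\top\big]. \tag{3}$$

### 1.2 Related Work and Main Contributions

Local convergence of EM for MLR was established by Balakrishnan et al. (2017) and Klusowski et al. (2019), and for many components by Kwon and Caramanis (2020). After the global result of Kwon et al. (2019), Kwon et al. (2021) obtained minimax rates at all SNRs. Chandrasekher et al. (2023) gave sharp rates for alternating minimization, and Luo and Hashemi (2024) described the EM trajectory with unknown weights. These global analyses concern a scalar response and regressors $\pm\beta^*$.

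For two Gaussians with known covariance, global convergence is due to Xu et al. (2016) and Daskalakis et al. (2017). Wu and Zhou (2021) treated a small random start without sample splitting. They exploit the resemblance of early EM iterations to the power method, and so do we. With three or more components there can be bad local maxima (Jin et al., 2016). We know of no earlier global guarantee for EM with a coefficient matrix of rank above one, or with two estimated covariance matrices.

Two ingredients of our key lemma are borrowed. Lemma 2(b) adapts the symmetrization behind the sine bound of Kwon et al. (2019). Lemma 2(d) uses a signed form of the Nishimori identity $\mathbb E\tanh H=\mathbb E\tanh^2H$ for $H\sim N(v,v)$.

**Main Contributions.**

1. The full EM algorithm (2) converges to the truth from a small perturbation of the pooled fit in almost any direction, at every rank and SNR (Theorem 2). In high dimension the perturbation need not be small (Theorem 3).
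2. The sample algorithm reaches error $O(\sqrt{d/n})$ from $\tilde O(d)$ samples, reusing the same data throughout (Theorem 5).
3. Theorem 2 also holds for full-covariance EM on two centered mirror-image Gaussians (Corollary 1).
4. The known-noise update (3) has an open set of failing starts, for an open set of $2\times2$ true matrices (Theorem 4).

### 1.3 A Roadmap and Proof Outline

- **Alignment.** Near the pooled fit, EM is a power iteration. Its leading eigenvector is generally not parallel to the truth. It does have the true singular vectors, with a common sign.
- **The aligned cone.** Matrices of this form make up an invariant cone. Our main step shows that the truth is its only nonzero fixed point. We find a weighted sum that is always nonnegative, but would be negative at any other fixed point.
- **Finite samples.** The difference between the sample and population updates, measured from the pooled fit, is small relative to the distance from that fit. Sampling error therefore never overwhelms the growing signal.

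Section 2 studies the population update, Section 3 states the population results, and Section 4 treats finite samples. Proofs are in the appendices.

## 2 The Population EM Update

### 2.1 Basic Notation

EM is equivariant under invertible linear changes of $x$ and of $y$, and under adding a linear function of $x$ to $y$. Subtract $\frac12(B_+^*+B_-^*)x$ from $y$, whiten both vectors, and rotate them. We may then assume

$$\operatorname{Cov}x=I,\qquad \operatorname{Cov}y=I,\qquad B^*_\pm=\pm R^*,\qquad \Sigma^*=I-R^*R^{*\top}.$$

Here $R^*=\operatorname{diag}(\rho_1,\dots,\rho_k)$, padded with zeros to size $p\times d$, and $1>\rho_1\ge\dots\ge\rho_k>0$. The $\rho_j$ are within-class canonical correlations and play the role of the SNR. All statements about (2) refer to this normalization.

We use the coordinates $\theta=(\pi_+,B_+,B_-,S_+,S_-)$, where $S_\pm=\Sigma_\pm+B_\pm B_\pm^\top$. The norm $\|\cdot\|$ is Euclidean or Frobenius. For $\|R\|_{\rm op}<1$, put

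$$\theta(R)=(\tfrac12,R,-R,I,I).$$

The population pooled fit is $\theta^\circ=\theta(0)$. The truth is $\theta(R^*)$, or $\theta(-R^*)$ after relabeling. Constants $c,C>0$ depend only on $p$ and $\rho=(\rho_1,\dots,\rho_k)$, never on $d$ or $n$.

### 2.2 An Explicit Expression for the Update

**Lemma 1.** We have $F(\theta(R))=\theta(M(R))$, where

$$M(R)=\mathbb E[\tanh(h)\,yx^\top],\qquad h=y^\top(I-RR^\top)^{-1}Rx .$$

If $R=\operatorname{diag}(r)$ with $r\in(-1,1)^k$, then $M(R)=\operatorname{diag}(r')$, where

$$r_j'=\mathbb E[x_jy_j\tanh h],\qquad h=\sum_{l=1}^k\lambda_lx_ly_l,\qquad \lambda_l=\frac{r_l}{1-r_l^2}. \tag{4}$$

In (4) we may take $y_j=\rho_jx_j+s_j\xi_j$, with $s_j^2=1-\rho_j^2$ and independent standard Gaussians $x_j,\xi_j$.

Under this last law, define

$$P_j=\mathbb E[x_j^2\tanh h],\qquad Q_j=\mathbb E[x_j^2\tanh^2h].$$

**Lemma 2.** For all $r,\rho\in[0,1)^k$:

- (a) $r_j'=\rho_jP_j+\lambda_js_j^2(1-Q_j)$.
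- (b) $P_j\ge2\rho_j\lambda_j(1-Q_j)$. Moreover $P_j>0$ if $\sum_l\lambda_l\rho_l>0$.
- (c) $Q_j\ge 2r_j'^2/(1+\rho_j^2)$.
- (d) $\sum_j\lambda_j(\rho_j-\lambda_js_j^2)(P_j-Q_j)\ge0$.

### 2.3 Structural Properties

The four relations of Lemma 2 determine all aligned fixed points, whatever the rank.

**Theorem 1 (The aligned cone).** The only fixed points of (4) in $[0,1)^k$ are $0$ and $\rho$. From every nonzero $r\in[0,1)^k$, the iteration (4) converges to $\rho$.

The next lemma explains why EM enters this cone. Let $\mathcal D$ be the linear span of the vectors $\theta(\operatorname{diag}r)-\theta^\circ$.

**Lemma 3 (The pooled fit).** The Jacobian $\mathcal J=DF(\theta^\circ)$ is symmetric and positive semidefinite. Its top eigenvalue satisfies $\kappa_1\ge1+2\rho_1^2$, and all other eigenvalues are at most $\kappa_2:=1+\rho_1^2$. The top unit eigenvector $u$ can be chosen in $\mathcal D$, with all $k$ coordinates $r_j$ positive.

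**Lemma 4 (The truth).** Around each point $\theta(\pm R^*)$ there is a ball $\mathcal B_\pm$ of radius $c$ on which $F$ shrinks the distance to the center by a factor $1-c$. The ball and the distance refer to a norm within constant factors of $\|\cdot\|$.

## 3 Main Results on the Population EM

### 3.1 Convergence from a Random Start

**Theorem 2 (Small starts).** Let $v$ be any direction with $\langle v,u\rangle\ne0$. For all sufficiently small $\varepsilon>0$, the population EM started at $\theta^\circ+\varepsilon v$ converges geometrically to $\theta(R^*)$ or $\theta(-R^*)$.

The excluded directions form a hyperplane. The perturbation may involve the weight, both coefficient matrices and both covariances.

**Theorem 3 (Starts of constant size).** Fix $p$, $\rho$ and $a\in(0,1)$. Let $R_0$ have independent $N(0,a^2/d)$ entries. With probability tending to one as $d\to\infty$, the population EM started at $\theta(R_0)$ converges geometrically to $\theta(R^*)$ or $\theta(-R^*)$.

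Such a start is nearly uninformative. The covariance update first shrinks it toward the pooled fit, after which it behaves like a small start.

### 3.2 Gaussian Mixtures with Unequal Covariances

**Corollary 1.** In each case below, population EM converges to the truth, up to relabeling, from all sufficiently small perturbations in any fixed direction outside a hyperplane.

- (i) The data have law $\frac12N(0,\Omega_+)+\frac12N(0,\Omega_-)$, where $\Omega_+\succ0$ and $\Omega_-=J\Omega_+J^\top\ne\Omega_+$ for some matrix with $J^2=I$. EM fits the weight, two means and two unrestricted covariances, and starts near the pooled Gaussian fit. It does not know $J$.
- (ii) EM is the known-noise update (3), started near $B=0$.

Case (i) includes $\Omega_\pm=\sigma^2I+\Pi_\pm$, where $\Pi_\pm$ project orthogonally onto any two distinct subspaces of equal dimension. Indeed, the reflection that exchanges their paired principal vectors exchanges the subspaces. No condition on the principal angles or on $\sigma>0$ is needed.

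### 3.3 Spurious Local Maxima

For $p=1$, Kwon et al. (2019) show that every nonzero fixed point orthogonal to the truth is a saddle, and that (3) converges to the truth from almost every start. Both statements fail for $p=2$. Up to a constant, the log-likelihood behind (3) is

$$\mathcal L(B)=\mathbb E\log\cosh(y^\top Bx)-\tfrac12\|B\|^2 .$$

**Theorem 4 (Two responses).** Let $p=d=2$ and $B^*=\eta I$, with $\eta$ sufficiently large. There is $\gamma_\eta$, tending to $2/\pi$ as $\eta\to\infty$, such that every point of

$$\mathcal C=\{\gamma_\eta\,\eta\,O:\ O^\top O=I,\ \det O=-1\}$$

is a local maximum of $\mathcal L$. These matrices are all orthogonal to $B^*$.

For every true matrix sufficiently close to $\eta I$, the likelihood has a non-global local maximum near $\mathcal C$. There is also a nonempty open set of starts from which (3) stays near $\mathcal C$ forever.

The restriction on the start in Corollary 1(ii) therefore cannot be dropped.

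## 4 Finite Sample Analysis

Let $g_1,\dots,g_n$ be independent uniform signs and let $\varepsilon\in(0,1]$. Obtain $\theta_0$ by applying the sample M-step to the responsibilities $\frac12(1\pm\varepsilon g_i)$. The choice $\varepsilon=1$ is a random partition of the data. Then iterate $\theta_{t+1}=\hat F(\theta_t)$ on the same sample.

**Theorem 5 (The finite-sample EM).** Let $\delta\in(0,\frac12)$ and $n\ge3$, and suppose

$$n\ge C\delta^{-2}d\log^8n,\qquad \varepsilon\le\sqrt n\,\Big(\frac{\delta}{d\log n}\Big)^{C}.$$

With probability at least $1-\delta$, for all $t\ge C\log(n/\varepsilon)$,

$$\min_\pm\|\theta_t-\theta(\pm R^*)\|\le C\sqrt{\frac{d+\log(1/\delta)}{n}} .$$

**Discussion.** The order $\sqrt{d/n}$ is that of least squares with known labels. A polynomially small $\varepsilon$ gives nearly linear sample complexity and $O(\log n)$ iterations. The random partition $\varepsilon=1$ is covered once $n$ exceeds a polynomial in $d/\delta$. No separate warm-up algorithm, such as the Easy-EM of Kwon et al. (2019), is used. The dependence of $C$ on $p$ and $\rho$ comes partly from compactness and is not explicit.

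## 5 Conclusion

For balanced mixtures of two multivariate regressions with a common noise covariance, randomly started EM learns every parameter. With known noise this holds from small starts even though the likelihood can have spurious maxima.

Three questions remain open. We do not know whether spurious maxima exist when the covariance is estimated, since Theorem 4 concerns only (3). We have not treated unequal true weights. Finally, explicit dependence on $p$ and the SNR would require a quantitative form of Theorem 1.

## Appendix A. Proofs for the Population EM Update

### A.1 Proof of Lemma 1

At $\theta(R)$ we have $w_\pm=\frac12(1\pm\tanh h)$. The data law is invariant under $y\mapsto-y$, which changes the sign of $h$. Hence

$$\mathbb Ew_\pm=\tfrac12,\quad \mathbb E[w_\pm xx^\top]=\tfrac12I,\quad \mathbb E[w_\pm yy^\top]=\tfrac12I,\quad \mathbb E[w_\pm yx^\top]=\pm\tfrac12M(R).$$

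Substituting in (2) gives $\theta(M(R))$. The integrand of $M$ is even in $y$, so we may condition on the label $+$.

Let $R$ be diagonal. Both $h$ and the data law are unchanged when we negate a pair $(x_j,y_j)$ with $j\le k$, or a single coordinate with index above $k$. So all entries of $M(R)$ vanish except the first $k$ diagonal ones. ∎

### A.2 Proof of Lemma 2

Write $m=\tanh h$. Given $x$, the variable $h=\sum_l\lambda_l(\rho_lx_l^2+s_lx_l\xi_l)$ is Gaussian with mean and variance

$$\mu=\sum_l\lambda_l\rho_lx_l^2\ge0,\qquad v=\sum_l\lambda_l^2s_l^2x_l^2 .$$

**(a)** We have $r_j'=\rho_jP_j+s_j\mathbb E[x_j\xi_jm]$. Stein's lemma in $\xi_j$ gives $\mathbb E[x_j\xi_jm]=\lambda_js_j\mathbb E[x_j^2(1-m^2)]$.

**(b)** Stein's lemma in $x_j$ and in $\xi_j$ gives

$$\mathbb E[x_j^2m]=\mathbb Em+\lambda_j\mathbb E[(2\rho_jx_j^2+s_jx_j\xi_j)(1-m^2)],$$
$$\mathbb E[\xi_j^2m]=\mathbb Em+\lambda_j\mathbb E[s_jx_j\xi_j(1-m^2)].$$

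Subtracting, $P_j=\mathbb E[\xi_j^2m]+2\rho_j\lambda_j(1-Q_j)$. Now average over $\xi\mapsto-\xi$. Since $\tanh(\mu+t)+\tanh(\mu-t)$ has the sign of $\mu$, we get $\mathbb E[\xi_j^2m]\ge0$. The same averaging gives $P_j>0$ when $\mu>0$ almost surely.

**(c)** Exchanging $x_j$ and $y_j$ preserves the law and $h$. Thus $Q_j=\mathbb E[\frac12(x_j^2+y_j^2)m^2]$, and Cauchy–Schwarz gives

$$r_j'^2\le Q_j\,\mathbb E\frac{2x_j^2y_j^2}{x_j^2+y_j^2}.$$

Drop the index $j$. The variables $U=(x+y)/\sqrt{2(1+\rho)}$ and $V=(x-y)/\sqrt{2(1-\rho)}$ are independent standard Gaussians. Put

$$W=\tfrac12(U^2+V^2),\qquad T=\frac{U^2-V^2}{U^2+V^2}.$$

Then $W$ and $T$ are independent, $\mathbb EW=1$, $T$ is symmetric, and $\mathbb ET^2=\frac12$. Also $xy=W(\rho+T)$ and $\frac12(x^2+y^2)=W(1+\rho T)$. Using $(\rho+T)^2=(1+\rho T)^2-s^2(1-T^2)$ and the symmetry of $T$,

$$\mathbb E\frac{2x^2y^2}{x^2+y^2}=\mathbb E\frac{(\rho+T)^2}{1+\rho T}=1-s^2\,\mathbb E\frac{1-T^2}{1-\rho^2T^2}\le1-\frac{s^2}2=\frac{1+\rho^2}2 .$$

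**(d)** The sum equals $\mathbb E[(\mu-v)(m-m^2)]$. We have $m-m^2=e^{-h}f(h)$ with $f=\sinh/\cosh^2$. Gaussian tilting gives

$$\mathbb E[m-m^2\mid x]=e^{-\mu+v/2}\,\mathbb Ef(H),\qquad H\sim N(\mu-v,v).$$

The function $f$ is odd and is positive on $(0,\infty)$. Comparing the density of $H$ at $t$ and $-t$ shows that $\mathbb Ef(H)$ has the sign of $\mu-v$. So $(\mu-v)\,\mathbb E[m-m^2\mid x]\ge0$. ∎

### A.3 Proof of Theorem 1

**Fixed points.** Both $0$ and $\rho$ are fixed. Let $r\ne0$ be a fixed point in $[0,1)^k$. By Lemma 2(a) and (b), every $r_j$ is positive. Define

$$\tau_j=\frac{r_j(r_j+\rho_j)}{1+r_j\rho_j},\qquad D_j=\rho_j-\lambda_js_j^2=\frac{(\rho_j-r_j)(1+r_j\rho_j)}{1-r_j^2}.$$

Direct calculation gives $\lambda_j(1-\tau_j)=r_j/(1+r_j\rho_j)$, and hence $r_j=\rho_j\tau_j+\lambda_js_j^2(1-\tau_j)$. Subtracting this from Lemma 2(a),

$$\rho_j(P_j-\tau_j)=\lambda_js_j^2(Q_j-\tau_j). \tag{5}$$

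We claim that $Q_j>\tau_j$ whenever $r_j\ne\rho_j$.

- If $r_j>\rho_j$, Lemma 2(c) gives $Q_j\ge2r_j^2/(1+\rho_j^2)>\tau_j$.
- If $r_j<\rho_j$, suppose $Q_j\le\tau_j$. Then $P_j\le\tau_j$ by (5). But Lemma 2(b) gives
$$P_j\ge2\rho_j\lambda_j(1-\tau_j)=\frac{2\rho_jr_j}{1+r_j\rho_j}>\tau_j,$$
a contradiction.

Equation (5) also gives $\rho_j(P_j-Q_j)=-D_j(Q_j-\tau_j)$. Lemma 2(d) therefore reads

$$0\le\sum_j\lambda_jD_j(P_j-Q_j)=-\sum_j\frac{\lambda_jD_j^2}{\rho_j}(Q_j-\tau_j).$$

An index with $r_j=\rho_j$ contributes zero to the right side. Any other index contributes a negative amount. Hence $r=\rho$.

**Convergence.** Let $\bar r=\max_j\mathbb E|x_jy_j|<1$. From a nonzero start, all later iterates lie in $(0,\bar r]^k$. The update is continuous and strictly increases the likelihood except at fixed points. So all limit points are fixed points with a common likelihood. The likelihood at $\rho$ exceeds that at $0$, so the sequence converges to one of the two.

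By Lemma 3, the Jacobian of (4) at $0$ is symmetric and has a positive eigenvector $\bar u$ with eigenvalue $\kappa_1>1$. For small nonzero $r\ge0$,

$$\langle\bar u,r'\rangle=\kappa_1\langle\bar u,r\rangle+O(\|r\|^2)>\langle\bar u,r\rangle .$$

This excludes convergence to $0$. ∎

### A.4 Proof of Lemma 3

For a tangent vector at $\theta^\circ$, put $Z=\frac12(\dot B_+-\dot B_-)$ and $V=\frac12(\dot S_+-\dot S_-)$. Then

$$\dot w_+=\dot\pi_++\tfrac12y^\top Zx+\tfrac14(y^\top Vy-\operatorname{tr}V).$$

Differentiate (2), using $y\sim N(0,I)$ and the symmetry $y\mapsto-y$. The image of the tangent vector is $(\dot\pi_+,\mathcal AZ,-\mathcal AZ,V,-V)$, where Wick's formula gives

$$\mathcal AZ=\mathbb E[(y^\top Zx)\,yx^\top]=Z+R^*Z^\top R^*+\langle Z,R^*\rangle R^* .$$

So $\mathcal J$ is symmetric and positive semidefinite. Its eigenvalues are $0$, $1$ and those of $\mathcal A$.

The operator $\mathcal A$ is a rank-one perturbation of a symmetric operator of norm at most $1+\rho_1^2$. Hence at most one eigenvalue exceeds $1+\rho_1^2$. On the matrices $\operatorname{diag}(r)$ it acts as $I+\operatorname{diag}(\rho_j^2)+\rho\rho^\top$. This matrix has positive entries, and its first diagonal entry is $1+2\rho_1^2$. The Perron–Frobenius theorem finishes the proof. ∎

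### A.5 Smoothness and Proof of Lemma 4

Let $\mathcal U$ be the closed $c$-neighborhood of $\{\theta(\operatorname{diag}r):|r_j|\le\bar r\}$. It is convex. Take $c$ small enough that the weights and the eigenvalues of $\Sigma_\pm$ are bounded below on $\mathcal U$.

*The first two derivatives of $F$ are bounded by $C$ on $\mathcal U$.* Derivatives of $w_\pm$ in unit directions are bounded by polynomials in $\|y\|$, $\|B_\pm x\|$ and $\|\dot B_\pm x\|$. The moments of these variables do not grow with $d$. So the expectations in (2) have bounded derivatives in operator norm, and in Frobenius norm when they have $p$ rows.

Also $w_\pm\ge c$ on an event of probability $0.99$. This gives $\mathbb Ew_\pm\ge c$ and $\mathbb E[w_\pm xx^\top]\succeq cI$, which proves the claim.

We now prove Lemma 4. At the truth, $DF=I-\mathcal I_c^{-1}\mathcal I_o$, where $\mathcal I_o\preceq\mathcal I_c$ are the observed-data and complete-data Fisher informations (Dempster et al., 1977).

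We check that $\mathcal I_o\succ0$. The score in a direction is $w_+q_++w_-q_-$, where the polynomial $q_\pm$ is the derivative of $\log[\pi_\pm\phi(y-B_\pm x;\Sigma_\pm)]$. The ratio $w_+/w_-$ is the exponential of a nonzero bilinear form, so it is not a rational function. A vanishing score thus forces $q_+=q_-=0$, and then the direction is zero.

By sign symmetry of the coordinates $x_l$ with $l>k$, both information matrices are block diagonal. There are $d-k$ identical blocks, one for each such column of $(B_+,B_-)$. The one remaining block does not depend on $d$. Hence $cI\preceq\mathcal I_o\preceq\mathcal I_c\preceq CI$.

So $DF$ has norm at most $1-c$ at the truth, in the norm defined by $\mathcal I_c$. The second derivative bound extends the contraction to a ball contained in $\mathcal U$. ∎

## Appendix B. Proofs for the Main Results on the Population EM

### B.1 Leaving the Pooled Fit

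Theorems 2, 3 and 5 all use the following statement. We write $\frac12\mathcal B_\pm$ for the concentric balls of half the radius.

**Proposition 1.** There is a constant $\varepsilon_0>0$ with the following property. Let $\|\hat\theta-\theta^\circ\|\le\varepsilon_0$, let $(\theta_t)$ be a sequence, and put $\zeta_t=\theta_t-\hat\theta$. Suppose

$$0<\|\zeta_0\|\le\varepsilon_0,\qquad\|\zeta_0-\langle\zeta_0,u\rangle u\|\le\varepsilon_0\|\zeta_0\|, \tag{6}$$

and, whenever $\theta_t\in\mathcal U$,

$$\big\|\zeta_{t+1}-\big(F(\theta_t)-F(\hat\theta)\big)\big\|\le\varepsilon_0\|\zeta_t\| . \tag{7}$$

Then the sequence enters $\frac12\mathcal B_+\cup\frac12\mathcal B_-$ within $C\log(1/\|\zeta_0\|)$ steps. At each time $t$ up to entry, $\theta_t\in\mathcal U$ and $\sum_{s\le t}\|\zeta_s\|\le C$. These two facts use (7) only at times before $t$.

*Proof.* Let $f(\zeta)=F(\theta^\circ+\zeta)-\theta^\circ$. Near $0$, the map $f$ preserves $\mathcal D$ and satisfies $\|Df(\zeta)-\mathcal J\|_{\rm op}\le C\|\zeta\|$. By (7) and the second derivative bound,

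$$\|\zeta_{t+1}-f(\zeta_t)\|\le C\varepsilon_0\|\zeta_t\|.$$

Put $a_t=\langle\zeta_t,u\rangle$, $b_t=\|\zeta_t-a_tu\|$ and $q_t=\operatorname{dist}(\zeta_t,\mathcal D)$. Choose $\beta\in(0,1)$ so that $u+s$ has positive coordinates for all $s\in\mathcal D$ with $\|s\|\le\beta$. Let $\alpha>0$ be small. While $b_t\le\beta|a_t|$ and $|a_t|\le\alpha$, Lemma 3 gives

$$|a_{t+1}-\kappa_1a_t|\le C(\alpha+\varepsilon_0)|a_t|,$$
$$b_{t+1}\le\kappa_2b_t+C(\alpha+\varepsilon_0)|a_t|,$$
$$q_{t+1}\le(\kappa_2+C\alpha)q_t+C\varepsilon_0|a_t| .$$

For the last line, compare $f(\zeta_t)$ with the value of $f$ at the projection of $\zeta_t$ onto $\mathcal D$. That value lies in $\mathcal D$.

Fix $\alpha$ small relative to $\beta(\kappa_1-\kappa_2)$, and take $\varepsilon_0\le\alpha$. By induction, $b_t\le\beta|a_t|$ persists, $|a_t|$ grows geometrically, and $q_t\le C\varepsilon_0|a_t|$. So $|a_t|$ first exceeds $\alpha$ within $C\log(1/\|\zeta_0\|)$ steps. At that time $\theta_t$ is within $C\varepsilon_0$ of

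$$\mathcal K=\{\theta^\circ+au+s:\ \alpha\le|a|\le2\kappa_1\alpha,\ s\in\mathcal D,\ \|s\|\le\beta|a|\}.$$

The set $\mathcal K$ is compact, and the dynamics on it do not depend on $d$. Each of its points is $\theta(\pm\operatorname{diag}r)$ with $r>0$. By Theorem 1 and oddness of $M$, each converges to $\theta(\pm R^*)$. By Lemma 4 and compactness, there is a constant $T$ with $F^T(\mathcal K)\subset\frac14\mathcal B_+\cup\frac14\mathcal B_-$.

Finally, (7) gives $\|\theta_{t+1}-F(\theta_t)\|\le C\varepsilon_0$ on $\mathcal U$, where $F$ is Lipschitz. For the next $T$ steps the sequence therefore stays within $C^{T+1}\varepsilon_0$ of an orbit starting in $\mathcal K$. Since $T$ does not depend on $\varepsilon_0$, a small $\varepsilon_0$ gives entry. The sum of the $\|\zeta_s\|$ is at most a geometric series plus $T+1$ bounded terms. ∎

### B.2 Proof of Theorem 2

By Lemma 3, the direction of $\mathcal J^Tv$ tends to $\pm u$ as $T\to\infty$. Fix a large $T$. Since

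$$F^T(\theta^\circ+\varepsilon v)=\theta^\circ+\varepsilon\mathcal J^Tv+O(\varepsilon^2),$$

this iterate satisfies (6) with $\hat\theta=\theta^\circ$ for small $\varepsilon$. Condition (7) holds with zero error. Apply Proposition 1 and then Lemma 4. ∎

### B.3 Proof of Theorem 3

Write $R=(Z,G)$, where $Z$ holds the first $k$ columns, and split $x=(x_\parallel,x_\perp)$ accordingly. By rotating $x_\perp$, we may replace $G_0$ by $(G_0G_0^\top)^{1/2}$ padded with zero columns. Those columns stay zero.

The iteration is then a smooth map $(Z,G)\mapsto(Z',G')$ that does not depend on $d$. We have $G_0\to aI_p$ in probability, and $\sqrt d\,Z_0/a$ is a standard Gaussian matrix.

The symmetry $x_\perp\mapsto-x_\perp$ shows that $Z'=0$ when $Z=0$, and that $G'=0$ when $G=0$. Hence, on compact subsets of $\{\|R\|_{\rm op}<1\}$,

$$\|Z'(Z,G)-Z'(Z,0)\|+\|G'(Z,G)-G'(0,G)\|\le C\|Z\|\|G\| . \tag{8}$$

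**The uninformative part shrinks.** Let $Z=0$. The vectors $x_\perp$ and $y$ are independent standard Gaussians, so the singular values of $G$ follow (4) with $\rho=0$. If $r_j'\ge r_j>0$, Lemma 2(a) and (c) give

$$r_j'\le r_j\,\frac{1-2r_j^2}{1-r_j^2}<r_j,$$

a contradiction. So every positive singular value strictly decreases. In particular $\|G'(0,G)\|\le\|G\|$, and the orbit of $(0,aI)$ is $(0,a_tI)$ with $a_t\downarrow0$.

**The informative part aligns.** The derivative of $Z'$ in $Z$ along this orbit is

$$\mathcal A_tZ=(1-a_t^2)^{-1}\,\mathbb E[\operatorname{sech}^2(h)\,(y^\top Zx_\parallel)\,yx_\parallel^\top].$$

Each $\mathcal A_t$ is positive definite, and $\mathcal A_t$ tends to $\mathcal A$ restricted to $p\times k$ matrices. Consider $Y_{t+1}=\mathcal A_tY_t$ with $Y_0\ne0$. Split $Y_t$ into its component along the top eigenvector of $\mathcal A$ and the orthogonal remainder. There are two cases.

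- The first part is at least as large as the second at arbitrarily late times. By the spectral gap, this eventually persists and the direction of $Y_t$ converges to the top eigenvector, up to sign. Then $\|Y_t\|^{1/t}\to\kappa_1$.
- Otherwise, $\limsup\|Y_t\|^{1/t}\le\kappa_2$.

The initial values with growth rate at most $\kappa_2$ form a linear subspace. It is proper, because the $\mathcal A_t$ are invertible and we may prescribe $Y_t$ to be the top eigenvector at a late time. So a Gaussian $Y_0$ falls in the first case almost surely.

**Conclusion.** For fixed $T$ and $d\to\infty$, we have in probability $G_T\to a_TI$ and $Z_T=(\mathcal A_{T-1}\cdots\mathcal A_0+o(1))Z_0$. Take $T$ large, then $d$ large. With probability as close to one as we wish, $\theta((Z_T,0))$ satisfies (6) with $\hat\theta=\theta^\circ$, and $\|G_T\|$ is below any prescribed constant.

By (8), the sequence $\theta((Z_t,0))$, $t\ge T$, satisfies (7) while $\|G_t\|\le c\varepsilon_0$. Also $\|G_{t+1}\|\le(1+C\|Z_t\|)\|G_t\|$. By induction, the bound on the sum in Proposition 1 gives $\|G_t\|\le C\|G_T\|$ up to the entry time. The full iterate then lies in $\mathcal B_+\cup\mathcal B_-$, and Lemma 4 applies. ∎

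### B.4 Proof of Corollary 1

The proof of Theorem 2 uses only smoothness, Theorem 1, and Lemmas 3 and 4. The Fisher information argument for Lemma 4 applies in both cases. It remains to check Theorem 1 and the spectral gap.

**(i)** Whiten by $\frac12(\Omega_++\Omega_-)$. Then $J$ is an orthogonal involution, so after a rotation $J=\operatorname{diag}(I,-I)$. Therefore

$$\Omega_\pm=I\pm\Delta(R^*),\qquad\Delta(R)=\begin{pmatrix}0&R^\top\\R&0\end{pmatrix}.$$

This is our normalized model. Consider fits with equal weights, zero means and covariances $I\pm\Delta(R)$. Their responsibilities are those of Lemma 1. The M-step keeps this form and replaces $R$ by $M(R)$, so Theorem 1 applies.

At the pooled fit, the Jacobian kills perturbations common to both components. It fixes the weight and the difference of the means. On the half-difference $V$ of the covariances it acts, with $\Delta=\Delta(R^*)$, by

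$$V\mapsto V+\Delta V\Delta+\tfrac12\langle V,\Delta\rangle\Delta .$$

This is a rank-one perturbation of an operator of norm at most $1+\rho_1^2$, and it sends $\Delta(Z)$ to $\Delta(\mathcal AZ)$. So Lemma 3 holds.

**(ii)** Rotate so that $B^*=\operatorname{diag}(b^*)$ with $b_1^*\ge\dots\ge b_k^*>0$. Diagonal matrices are again invariant. For $b\ge0$, the proofs of Lemma 2(a) and (d) give

$$b_j'=b_j^*P_j+b_j(1-Q_j),\qquad\sum_jb_j(b_j^*-b_j)(P_j-Q_j)\ge0 .$$

If $b\ne0$ then every $P_j>0$, so $b'>0$. At a nonzero fixed point, $b_j^*(P_j-Q_j)=-(b_j^*-b_j)Q_j$. The inequality then forces $b=b^*$.

The Jacobian at zero is

$$Z\mapsto(I+B^*B^{*\top})Z+B^*Z^\top B^*+\langle Z,B^*\rangle B^* .$$

It is a rank-one perturbation of a symmetric operator of norm at most $1+2b_1^{*2}$. On diagonal matrices it has positive entries and top eigenvalue at least $1+3b_1^{*2}$. This gives the spectral gap. The iterates are bounded, so convergence in the cone follows as in A.3. ∎

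### B.5 Proof of Theorem 4

Identify $\mathbb R^2$ with $\mathbb C$ and put $v=\eta x$. Since $\log\cosh$ is even, we may take $y=v+e$. Every real-linear map has the form $Bx=tv+\gamma\bar v$, with $t=t_1+it_2$ and $\gamma$ complex. Then $\|B\|^2=2\eta^2(|t|^2+|\gamma|^2)$.

Let

$$N=|v||y|,\qquad\psi=\arg y-\arg v,\qquad\varphi=\arg y+\arg v .$$

By rotation invariance, $\varphi$ is uniform and independent of $(N,\psi)$. Given $N$, the angle $\psi$ has density proportional to $e^{N\cos\psi}$. So $\mathcal L$ depends only on $(t,|\gamma|)$. For $\gamma\ge0$ it equals

$$\ell(t,\gamma)=\mathbb E\log\cosh\big(N(t_1\cos\psi+t_2\sin\psi+\gamma\cos\varphi)\big)-\eta^2(|t|^2+\gamma^2).$$

This function is even in $t$. Hence its $t$-gradient and its mixed $(t,\gamma)$ derivatives vanish at $t=0$.

**The $\gamma$ direction.** We have $\partial_\gamma\ell(0,\gamma)=2\eta^2\gamma\,(g(\gamma)-1)$, where

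$$g(\gamma)=\frac{\mathbb E[N\cos\varphi\,\tanh(\gamma N\cos\varphi)]}{2\eta^2\gamma}.$$

Here $g'<0$, $g(0+)=1+2\eta^2$ and $g(\infty)=0$. So $\ell(0,\cdot)$ has a unique positive critical point $\gamma_\eta$, and its second derivative there is negative.

As $\eta\to\infty$, we have $N/\eta^2\to|x|^2$ in $L^1$. Thus $g(\gamma)\to2/(\pi\gamma)$ for each $\gamma>0$, and $\gamma_\eta\to2/\pi$.

**The $t$ directions.** Put $K=\operatorname{sech}^2(\gamma_\eta N\cos\varphi)$. Integrating by parts in $\varphi$, the equation $g(\gamma_\eta)=1$ becomes

$$\mathbb E[N^2K\sin^2\varphi]=2\eta^2 . \tag{9}$$

By the symmetry $\psi\mapsto-\psi$, the Hessian in $t$ is diagonal. Its entries are

$$H_1=\mathbb E[N^2K\cos^2\psi]-2\eta^2,\qquad H_2=\mathbb E[N^2K\sin^2\psi]-2\eta^2 .$$

We have $H_2\le H_1$, because $\mathbb E[\cos2\psi\mid N]=I_2(N)/I_0(N)\ge0$, where $I_\nu$ is the modified Bessel function.

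Integration by parts in $\psi$ gives $\mathbb E[N\sin^2\psi\mid N]=\mathbb E[\cos\psi\mid N]=:A(N)$. This lies in $[0,1]$ and tends to $1$ as $N\to\infty$. Using (9),

$$H_1=\mathbb E[N^2K\cos^2\varphi]-\mathbb E[A(N)\,NK].$$

The density of $\cos\varphi$ at zero is $1/\pi$. Hence, as $a\to\infty$,

$$a\,\mathbb E\operatorname{sech}^2(a\cos\varphi)\to\frac2\pi,\qquad a^2\,\mathbb E[\cos^2\varphi\,\operatorname{sech}^2(a\cos\varphi)]\to0 .$$

Both expressions are bounded in $a\ge0$. Since $N\to\infty$ in probability and $\gamma_\eta\to2/\pi$, bounded convergence gives $H_1\to-1$.

So for large $\eta$, the point $(0,\gamma_\eta)$ is a strict local maximum of $\ell$. It corresponds to the circle $\mathcal C$. The elements of $\mathcal C$ have trace zero and are thus orthogonal to $\eta I$.

**Trapping.** Let $\mathcal L_0$ be the value on $\mathcal C$. Take a small compact neighborhood $\mathcal N$ of $\mathcal C$ on which $\mathcal L<\mathcal L_0$ off $\mathcal C$. The update fixes $\mathcal C$ pointwise. So for small $\beta>0$, the compact set $\{B\in\mathcal N:\mathcal L(B)\ge\mathcal L_0-2\beta\}$ and its image both lie in the interior of $\mathcal N$.

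For a true matrix close to $\eta I$, the image still lies in that interior. The new likelihood $\tilde{\mathcal L}$ is also within $\beta/2$ of $\mathcal L$ on $\mathcal N$. Since EM never decreases the likelihood, the nonempty open set

$$\{B\in\mathcal N:\tilde{\mathcal L}(B)>\mathcal L_0-\beta\}$$

is invariant. It contains a maximizer of $\tilde{\mathcal L}$ over $\mathcal N$. This local maximum is not global, because $\mathcal N$ contains neither the true matrix nor its negative. ∎

## Appendix C. Proofs for the Finite-Sample EM

Let $\hat\theta$ be the sample pooled fit, with least squares coefficient $\hat B$. Put

$$L=C\log n,\qquad\epsilon_n=CL^3\sqrt{\frac{d\log n}n},\qquad\eta_n=\sqrt{\frac{d+\log(1/\delta)}n}.$$

The sample size condition makes $\epsilon_n$ and $\eta_n$ smaller than any required constant.

With probability at least $1-C/n$, the following hold for all $i$:

$$\|x_i\|^2\le Cd\log n,\qquad\max_{j\le k}|x_{ij}|,\ \ \|y_i\|,\ \ \|y_i\pm R^*x_i\|,\ \ \|y_i-\hat Bx_i\|\le L. \tag{10}$$

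Only the last bound needs comment. Given the covariates, the $y_i$ are independent, centered and $C\sqrt{\log n}$-sub-Gaussian, outside an event of probability $1/n$. Each fitted value $\hat Bx_i$ is a combination of them whose squared coefficients sum to at most one.

### C.1 Coupling the Two Updates

**Lemma 5.** With probability at least $1-\delta/2$, the bounds (10) hold and, for all $\theta\in\mathcal U$,

$$\|\hat F(\theta)-\hat\theta-(F(\theta)-F(\hat\theta))\|\le C\epsilon_n\|\theta-\hat\theta\|, \tag{11}$$
$$\|\hat F(\theta)-F(\theta)\|\le C\epsilon_n\|\theta-\theta(\pm R^*)\|+C\eta_n . \tag{12}$$

On the same event, $\|\hat\theta-\theta^\circ\|\le C\epsilon_n$, and the second derivative of $\hat F$ on $\mathcal U$ is at most $(d\log n)^C$.

*Proof.* **Concentration.** Let $\omega=(1,x,y)$, and let $w_\theta$ denote either responsibility. For unit vectors $v,v'$, the variable $w_\theta\langle v,\omega\rangle\langle v',\omega\rangle$ has sub-exponential norm at most $C$. It depends on $O(d)$ parameters, with Lipschitz constant polynomial in $\|\omega\|$. Bernstein's inequality on a net of mesh $n^{-C}$ gives, with probability $1-C/n$,

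$$\sup_{\theta\in\mathcal U}\|(\hat{\mathbb E}-\mathbb E)[w_\theta\,\omega\omega^\top]\|_{\rm op}\le\epsilon_n . \tag{13}$$

At $\theta=\theta^\circ$ this bounds $\|\hat\theta-\theta^\circ\|$. It also keeps the inverses in the sample M-step bounded. With (10), that gives the second derivative bound.

Next take a base point $\theta^b\in\mathcal U$ with residuals $e_\pm=y-B^b_\pm x$. Expand the difference of the log-odds at $\theta$ and $\theta^b$, and use $\min(1,s^2)\le|s|$. This gives

$$|w_\theta-w_{\theta^b}|\le C\big(1+\max_\pm\|e_\pm\|^2\big)\Big(\|\theta-\theta^b\|+\sum_\pm\|(B_\pm-B^b_\pm)x\|\Big).$$

Let $\chi$ be a Lipschitz cutoff equal to one when $\max_\pm\|e_\pm\|\le L$, and to zero when this maximum exceeds $2L$. Let $f$ be $1$ or a coordinate of $e_\pm$. Then

$$\chi\,f\,\langle v,\omega\rangle\,\frac{w_\theta-w_{\theta^b}}{\|\theta-\theta^b\|}$$

has sub-exponential norm at most $CL^3$. Removing $\chi$ changes its mean by at most $1/n$.

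Apply the net argument jointly in $(\theta,\theta^b,v)$, over $\|\theta-\theta^b\|\ge n^{-C_1}$. By (10), $\chi=1$ on the whole sample when $\theta^b\in\{\hat\theta,\theta(\pm R^*)\}$. For these three base points we obtain

$$\|(\hat{\mathbb E}-\mathbb E)[(w_\theta-w_{\theta^b})f\omega]\|\le C\epsilon_n\|\theta-\theta^b\| . \tag{14}$$

The vector on the left vanishes at $\theta=\theta^b$. Its second derivative in $\theta$ is at most $n^{C_0}$, for a constant $C_0$ independent of $C_1$. With $C_1=C_0+1$, Taylor's formula extends (14) to all smaller distances.

**The M-step.** For one component, with residual $e=y-B^bx$, put

$$T=(\pi,U,V)=(\mathbb Ew_\theta,\ \mathbb E[w_\theta ex^\top],\ \mathbb E[w_\theta ee^\top]),\qquad H=\mathbb E[w_\theta xx^\top].$$

The M-step returns the weight $\pi$ and

$$B'=B^b+UH^{-1},\qquad\Sigma'=(V-UH^{-1}U^\top)/\pi .$$

In our coordinates this is a function $\Phi(T,H)$ with bounded first and second derivatives, where $H$ carries the operator norm. It does not depend on $H$ when $U=0$.

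Use hats for sample versions and the subscript $b$ for values at $\theta=\theta^b$. Put $s=\|\theta-\theta^b\|$. By smoothness, (13) and (14),

$$T-T_b,\ H-H_b=O(s),\qquad\hat T_b-T_b,\ \hat H-H=O(\epsilon_n),\qquad(\hat T-\hat T_b)-(T-T_b)=O(\epsilon_ns).$$

For $\theta^b=\hat\theta$ we have $\hat U_b=0$ and $U_b=O(\epsilon_n)$. Componentwise, therefore,

$$\hat F(\theta)-\hat\theta=\Phi(\hat T,\hat H)-\Phi(\hat T_b,\hat H),$$
$$F(\theta)-F(\hat\theta)=\Phi(T,H)-\Phi(T_b,H)+O(\epsilon_ns).$$

The right sides differ by $O(\epsilon_ns)$, which proves (11).

For $\theta^b=\theta(\pm R^*)$ we have $U_b=0$. Bernstein's inequality on a net of constant mesh gives $\hat T_b-T_b=O(\eta_n)$ with probability $1-\delta/4$. Thus $\hat T-T=O(\epsilon_ns+\eta_n)$. Comparing

$$\hat F(\theta)-\theta^b=\Phi(\hat T,\hat H)-\Phi(T_b,\hat H)\quad\text{with}\quad F(\theta)-\theta^b=\Phi(T,H)-\Phi(T_b,H)$$

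proves (12). ∎

### C.2 Proof of Theorem 5

Condition on a sample satisfying Lemma 5. Put $\alpha=\varepsilon/\sqrt n$. We write $\Pi$ for quantities of the form $(d\log n/\delta)^{C'}$. The exponent may change from line to line, and the hypothesis on $\varepsilon$ lets us make each product $\alpha\Pi$ below as small as needed.

**The sample Jacobian.** By (11), $\hat{\mathcal J}=D\hat F(\hat\theta)$ is within $C\epsilon_n$ of $\mathcal J$ in operator norm. So it has a simple eigenvalue $\hat\kappa=\kappa_1+O(\epsilon_n)$, with unit right and left eigenvectors $\hat u,\hat\ell=u+O(\epsilon_n)$. On the invariant subspace $\hat\ell^\perp$ its norm is at most $\kappa_2+C\epsilon_n$.

**The random start.** View the M-step as a function of the numbers $m_i=(w_+-w_-)(x_i,y_i)$. Let $\psi_i/n$ be its derivative in $m_i$ at $m=0$. By (10), $\|\psi_i\|\le CL^2\sqrt d$.

By Chebyshev's inequality, with probability $1-\delta/4$ the randomly weighted moments differ from the pooled ones by at most $\alpha\Pi$. Then

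$$\zeta_0:=\theta_0-\hat\theta=\frac\varepsilon n\sum_ig_i\psi_i+O(\alpha^2\Pi),\qquad\|\zeta_0\|\le\alpha\Pi .$$

Let $\dot m_i$ be the derivative of $m_i$ at $\hat\theta$ in the direction $u$. By (10), $|\dot m_i|\le CL^2$. The chain rule gives $\hat{\mathcal J}u=\frac1n\sum_i\psi_i\dot m_i$. With $c_i=\langle\hat\ell,\psi_i\rangle$,

$$1\le\hat\kappa\langle\hat\ell,u\rangle=\frac1n\sum_ic_i\dot m_i\le CL^2\Big(\frac1n\sum_ic_i^2\Big)^{1/2}.$$

Hence

$$\frac{\max_i|c_i|}{(\sum_ic_i^2)^{1/2}}\le CL^4\sqrt{\frac dn}\le\frac\delta{16}.$$

By the Berry–Esseen theorem, $|\sum_ig_ic_i|\ge\frac\delta8(\sum_ic_i^2)^{1/2}$ with probability at least $1-\delta/4$. On both events, $|\langle\hat\ell,\zeta_0\rangle|\ge\alpha/\Pi$.

**The linear phase.** Take $T=\lceil C\log(d\log n/\delta)\rceil$. By the spectral gap, $\hat{\mathcal J}^T\zeta_0$ makes an angle of at most $\varepsilon_0/2$ with $\pm u$. Its norm lies between $\alpha/\Pi$ and $\alpha\Pi$.

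We have $(\|\hat{\mathcal J}\|_{\rm op}+1)^T\le\Pi$, and the second derivative of $\hat F$ is at most $\Pi$. Induction over the $T$ steps gives

$$\theta_T-\hat\theta=\hat{\mathcal J}^T\zeta_0+O(\alpha^2\Pi).$$

So $\theta_T$ satisfies (6), and $\|\theta_T-\hat\theta\|\ge\alpha/\Pi$.

**The nonlinear and local phases.** Inequality (11) implies (7). By Proposition 1, the iterates enter $\frac12\mathcal B_+$ or $\frac12\mathcal B_-$ within $C\log(n/\varepsilon)$ steps. Let $\Delta_t$ be the distance to the center of that ball, in the norm of Lemma 4. By Lemma 4 and (12), the iterates stay in the full ball and

$$\Delta_{t+1}\le(1-c/2)\,\Delta_t+C\eta_n .$$

After $C\log n$ further steps, $\Delta_t\le C\eta_n$, and this bound persists. The failure probabilities sum to at most $\delta$. ∎
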